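# Exact Scaling Laws for Size Generalization: Beyond the Count of Invariant Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for sets and graphs are often trained at one input size and used at larger ones. Tahmasebi and Weber recently derived dimension-free rates for this problem by counting invariant polynomials, and proved them minimax optimal under a richness assumption. We show that, on sets, strictly faster rates are possible. We work with the Gaussian reference measure and replace their curvature and concentration assumptions by a bound on any moment of the target of order above two. The number of interactions that must be learned is then exponentially smaller than the number of invariant polynomials, and we determine its exact growth exponent. For scalar features, the Hardy–Ramanujan constant $\pi\sqrt{2/3}$ is replaced by $\sqrt{7\zeta(3)/2}$. Under polynomial source decay, we obtain the minimax risk with its leading constant, for both sets and graphs. For sets, we also determine its dependence on the training size $d$. With $n$ samples and $r$ features, the dimension-free order can be improved unless $\log d\gtrsim(\log n)^{1/r}$. The lower bounds need no richness assumption.

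## 1 Introduction

A predictor on sets or graphs is usually expected to work on objects larger than those it was trained on. It is therefore natural to ask for sample complexity bounds that involve neither the training size $d$ nor the test size $D$.

Tahmasebi and Weber (2026) gave such bounds. For sets of vectors in $\mathbb R^r$, the invariant polynomials of degree at most $k$ span a space of dimension at most $\exp((C_r+o(1))k^\beta)$, whatever the size. Here

$$
\beta=\frac r{r+1},\qquad C_r=\frac{r+1}{r}\big(r\zeta(r+1)\big)^{1/(r+1)}.
$$

Their main theorem balances this count against the energy $B(k)$ of the target above degree $k$. It assumes uniform empirical curvature and sub-Gaussian scores. Their lower bound assumes that a constant fraction of the polynomial directions can be perturbed independently within the model. Both assumptions are delicate, because Gaussian polynomials of high degree have heavy tails, whereas the densities they consider are bounded. This leads to our question:

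> *Does a learner have to pay for every invariant polynomial?*

On sets, it does not. We construct a space of dimension $\exp((C_r^\star+o(1))k^\beta)$, with an explicit $C_r^\star<C_r$, that approximates bounded invariant functions essentially as well as the polynomials of degree $k$. The constant $C_r^\star$ is optimal. At moderate training sizes a much smaller space suffices. Table 1 compares the resulting rates.

**Table 1.** Squared size-generalization error. Factors $1+o(1)$ are omitted, including inside exponents.

| Domain and source decay | Tahmasebi and Weber | This paper |
|---|---|---|
| Sets, $k^{-\tau}$ | $O((\log n)^{-\tau/\beta})$ | $(\log n/C_r^\star)^{-\tau/\beta}$ |
| Same, with $\log d=(\log n)^s$, $0<s<1/r$ | $O((\log n)^{-\tau(1+1/r)})$ | $\Theta((\log n)^{-\tau(1+2/r-s)})$ |
| Sets, $e^{-ak^\nu}$, $\nu<\beta$ | $\exp[-a(\log n/C_r)^{\nu/\beta}]$ | $\exp[-a(\log n/C_r^\star)^{\nu/\beta}]$ |
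| Sets, $e^{-ak^\beta}$, $a\le a_0(\varepsilon)$ | $n^{-a/(a+C_r)}$ | $O(n^{-(1-\varepsilon)a/C_r^\star})$ |
| Graphs, $k^{-\tau}$ | $O((\log n/\log\log n)^{-\tau})$ | $(\log n/\log\log n)^{-\tau}$ |

Our contributions are as follows:

- We prove an oracle inequality that improves the known set rates and needs no curvature or sub-Gaussian assumption. The estimator does not need to know the source decay (Theorem 4.1).
- We determine how the optimal set rate depends on the training size (Theorems 4.1 and 4.2).
- We prove matching lower bounds with bounded targets, which gives the exact exponent of the sample complexity (Theorem 4.2 and Corollary 4.3).

## 2 Related Work

**Transferability and size generalization.** Transfer across sizes has been analyzed through graphons (Ruiz et al., 2020), general limit spaces (Levin et al., 2025), and sampling maps (Levin and Chandrasekaran, 2026). These works bound the discrepancy between sizes. The closest work to ours is Tahmasebi and Weber (2026). We take from them the transfer model, the source conditions, and the reduction to the training size.

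**Learning under Gaussian measures.** Hermite methods give logarithmic rates for Lipschitz operators (Adcock et al., 2024; Liu, 2026). Bizeul and Klartag (2025) use random multilinear polynomials in lower bounds, as we do for graphs. In our problem, the main difficulty is to control the symmetric functions of $d$ variables uniformly in $d$.

**Tools.** Our approximation spaces follow the concentration operators of Landau and Pollak (1962), and our estimator is a truncated version of Čencov's (1962). The dimension bound is a Bogoliubov-type free energy calculation (compare Lewin et al., 2015). It uses the Hubbard–Stratonovich transformation, as in Fröhlich et al. (2022), and the basis of Coifman and Meyer (1991). Obtaining sharp constants from Gaussian priors goes back to Pinsker (1980).

## 3 Problem Statement

**Sets and graphs.** The input space $\mathcal X_d$ is $(\mathbb R^r)^d$ for sets and $\mathbb R^{r\times d\times d}$ for graphs. It carries the standard Gaussian measure $\lambda_d$. A function is *invariant* if relabeling elements or nodes does not change it. We write $\|\cdot\|_q$ for the $L^q(\lambda_d)$ norm and $\|\cdot\|$ for the $L^2$ norm. Let $\mathcal V_{d,k}$ be the space of invariant polynomials of degree at most $k$, and let $\Pi_k$ be the orthogonal projection onto it.

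**Learning at a fixed size.** We observe $n$ independent samples determined by an invariant target $f$.

- In density estimation, $X_i\sim f\lambda_d$, and we put $Y_i=1$.
- In regression, $X_i\sim\lambda_d$, and $Y_i$ is $f(X_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

The upper bounds use only the mean and variance of the noise.

**Source classes.** The envelope $B$ is either *polynomial*, $B(k)=bk^{-\tau}$, or *exponential*, $B(k)=be^{-ak^\nu}$, with positive parameters. Fix $M>1$ and $q\in(2,\infty]$. The class $\mathcal F_d(B)$ consists of the invariant targets with

$$
\|f\|_q\le M,\qquad \|f-\Pi_kf\|^2\le B(k)\quad(k=1,2,\dots).
$$

For densities we do not ask the approximating polynomials to be densities. These conditions are imposed only at the training size.

**Transfer across sizes.** As in Tahmasebi and Weber, the target at size $D\ge d$ is $T_{d\to D}f$, where the maps $T_{d\to D}$ are known linear isometries and $T_{d\to d}=\mathrm{Id}$. Define

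$$
\mathfrak R_{n,d}=\inf_{(\hat f_D)}\ \sup_{f\in\mathcal F_d(B)}\mathbb E\sup_{D\ge d}\|\hat f_D-T_{d\to D}f\|^2,\qquad \mathfrak R_n=\sup_{d\ge1}\mathfrak R_{n,d}.
$$

By isometry, $\mathfrak R_{n,d}$ equals the minimax risk at size $d$. Bounds at any fixed confidence level follow by Markov's inequality.

## 4 Main Results

### 4.1 The effective number of invariant interactions

For $u,t,k>0$ and $2\le d\le\infty$, set

$$
\phi(u)=\min_{v>0}\Big\{\frac{(v-u)^2}{4u}-\log(1-e^{-v})\Big\},
$$

$$
\Phi_d(t)=\frac1{(2\pi)^r}\int_{|x|^2\le2\log d}\int_{\mathbb R^r}\phi\big(t(|x|^2/4+|\xi|^2)\big)\,d\xi\,dx,\qquad H_d(k)=\min_{t>0}\{tk+\Phi_d(t)\}.
$$

Put $\Phi_1=0$. For sets, $H_d(k)$ will replace $\log\dim\mathcal V_{d,k}$. Appendix A.1 shows that $H_\infty(k)=C_r^\star k^\beta$, where

$$
C_r^\star=\frac{r+1}r(rA_r)^{1/(r+1)},\qquad A_r=\frac1{(r+1)!}\int_0^\infty\frac{v^{r+1}\tanh^r(v/2)}{4\sinh^2(v/2)}\,dv. \tag{4.1}
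$$

Deleting the factor $\tanh^r(v/2)$ turns $A_r$ into $\zeta(r+1)$. Hence **$C_r^\star<C_r$ for every $r$**. Expanding in powers of $e^{-v}$ gives $A_1=\frac78\zeta(3)$ and $A_2=\frac34\zeta(3)$.

The highest degrees that can be learned from $n$ samples will be

$$
k_n^{\rm set}=(\log n/C_r^\star)^{1/\beta},\qquad k_n^{\rm graph}=\log n/\log\log n.
$$

For sets of a given size, define $k_{n,d}$ by $H_d(k_{n,d})=\log n$. It satisfies

$$
k_{n,d}\asymp\max\Big\{(\log n)^{1+1/r},\ \frac{(\log n)^{1+2/r}}{\log d}\Big\}. \tag{4.2}
$$

### 4.2 Dimension-free scaling laws

**Theorem 4.1 (Oracle inequality for sets and graphs).** *Let $\varepsilon\in(0,1/2]$ and $\mathsf X\in\{\mathrm{set},\mathrm{graph}\}$, and put $k=(1-\varepsilon)k_n^{\mathsf X}$. There are positive constants $c,C,K,n_0$, depending only on $\varepsilon$ and $r$, with the following property. For all $n\ge n_0$ and $d\ge1$, there is an invariant estimator $\hat f$ such that every invariant target with $\|f\|_q\le M$ satisfies*

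$$
\mathbb E\sup_{D\ge d}\|T_{d\to D}\hat f-T_{d\to D}f\|^2\le\|f-\Pi_kf\|^2+C(M^2+\sigma^2)\,n^{-c(1-2/q)}. \tag{4.3}
$$

*The estimator does not depend on $B$, $M$, $q$ or $\sigma$. For sets, the same conclusion holds with either of the following choices of $k$:*

*(a) $k=c(\log n)^{1+2/r}/\log(d\log n)$, for every $d$;*

*(b) $k=(1-\varepsilon)k_{n,d}$, whenever $\log d\ge K\log\log n$.*

For sets and small $\varepsilon$, the space $\mathcal V_{d,k}$ has dimension $n^{1+\Omega(1)}$ once $d\ge k$. The estimator nevertheless matches the best approximation from this space, up to a polynomially small error.

### 4.3 Why the polynomial count is too large

A typical set has no elements much beyond radius $\sqrt{2\log d}$, and its empirical feature averages have fluctuations of ordinary size. Most directions in $\mathcal V_{d,k}$ place almost all their energy on sets that violate one of these properties. A target bounded in $L^q$ has almost no energy there. The next theorem shows that nothing more can be gained.

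**Theorem 4.2 (Minimax optimality).** *The following statements hold for both regression and density estimation.*

*(i) For sets, if $B$ is polynomial or $\nu<\beta$, then $\mathfrak R_n=B\big((1+o(1))k_n^{\rm set}\big)$.*

*(ii) For graphs, if $B$ is polynomial or $\nu\le1$, then $\mathfrak R_n=B\big((1+o(1))k_n^{\rm graph}\big)$.*

*(iii) For sets of size $d=d(n)$ with $\log d/\log\log n\to\infty$, if $B$ is polynomial or $\nu<r/(r+2)$, then $\mathfrak R_{n,d}=B\big((1+o(1))k_{n,d}\big)$.*

*(iv) For sets with $\nu=\beta$ and each $\varepsilon\in(0,1/2]$, there is $a_0=a_0(\varepsilon,r,q)>0$ such that, for $a\le a_0$,*

$$
n^{-a/C_r^\star-o(1)}\le\mathfrak R_n\lesssim n^{-(1-\varepsilon)a/C_r^\star}.
$$

When $\varepsilon<1-C_r^\star/C_r$, part (iv) improves on $n^{-a/(a+C_r)}$ by a power of $n$. Inverting part (i) gives the sample complexity.

**Corollary 4.3 (Exact exponent of the sample complexity).** *For sets, the least $n$ with $\mathfrak R_n\le\varepsilon$ satisfies, as $\varepsilon\to0$,*

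$$
\log n=(C_r^\star+o(1))\times\begin{cases}(b/\varepsilon)^{\beta/\tau},&B(k)=bk^{-\tau},\\ \big(a^{-1}\log(1/\varepsilon)\big)^{\beta/\nu},&B(k)=be^{-ak^\nu},\ \nu<\beta.\end{cases}
$$

Counting polynomials gives these expressions with $C_r$ in place of $C_r^\star$. For $r=1$, a requirement of $n$ samples thus drops to about $n^{0.80}$.

### 4.4 Discussion

**Comparison with the earlier theorems.** The lower bound of Tahmasebi and Weber is conditional on local richness. Theorem 4.2(i) shows that this condition fails for bounded densities on sets when $\nu<\beta$. For bounded targets, all their remaining upper bounds, including the rates $n^{-1+o(1)}$, also hold without curvature or score assumptions (Appendix B.2).

**Other designs.** Their regression theorem allows any design that satisfies their regularity assumptions, whereas our exact constants concern the Gaussian design. Our spaces also apply to an unknown design $\mu_d\le C\lambda_d$ when $|f|\le M$. Indeed, least squares over a space $U$, clipped at $\pm M$, has $L^2(\mu_d)$ risk at most

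$$
8\operatorname{dist}_{\mu_d}(f,U)^2+O\big((M^2+\sigma^2)\dim U\,\log n/n\big)
$$

(Györfi et al., 2002, Theorem 11.3). So (4.3) persists up to a constant factor.

**The moment condition.** It cannot simply be dropped. For regression at $d=1$, let $\gamma$ be the Gaussian density and $\chi$ a smooth bump. Consider

$$
f_\pm(x)=\pm c|z|^{-\tau}\gamma(x)^{-1/2}\chi(x-z),\qquad |z|^2=3\log n.
$$

For the operator $N_1$ of Appendix A, $\|N_1^hf_\pm\|\le C_h|z|^{2h}\|f_\pm\|$ for every positive integer $h$. Both functions therefore satisfy the polynomial source condition when $c$ is small. With probability tending to one, no sample meets their support. The risk is then at least of order $(\log n)^{-\tau}$, which is slower even than the earlier set rate.

**What remains open.** We do not determine the exact exponent for each fixed $a$ at $\nu=\beta$, or the exact risk when $\log d=O(\log\log n)$. We make no claim of computational efficiency.

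> *On sets, the cost of size generalization is determined by the interactions that are visible on typical inputs.*

## 5 Conclusion

Under the Gaussian reference measure and a moment bound, counting invariant polynomials gives the correct first-order complexity for graphs but overestimates it for sets. We identified the correct set complexity, including its dependence on the training size. This yields faster rates together with matching lower bounds.

## Appendix A. Localized Features for Set-Valued Data

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^r$ and also its density. Let $N_1=-\Delta+x\cdot\nabla$, with quadratic form $\mathcal E(f)=\int|\nabla f|^2d\gamma$. Let $N$ be the corresponding operator on $L^2(\lambda_d)$, so that $\Pi_k=\mathbf 1\{N\le k\}$ on invariant functions. Put $R=\sqrt{2\log d}$. Constants may always depend on $r$.

### A.1 The complexity function

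The minimizer $v=v(u)>u$ in the definition of $\phi$ solves $u=v\tanh(v/2)$. Differentiation gives

$$
-\phi'(u)=\frac{v^2-u^2}{4u^2}=\frac1{4\sinh^2(v/2)},\qquad \phi(u)-u\phi'(u)=\frac v{e^v-1}-\log(1-e^{-v}). \tag{A.1}
$$

Thus $\phi$ is positive, decreasing and strictly convex. Moreover, $\phi(u)\le-\log(1-e^{-u})$ and $u|\phi'(u)|\le2\phi(u/2)$.

The region $|x|^2/4+|\xi|^2\le u$ has volume $(2\pi u)^r/r!$. Two integrations by parts give

$$
\Phi_\infty(t)=t^{-r}\int_0^\infty\frac{u^{r+1}}{(r+1)!}\phi''(u)\,du=A_rt^{-r},
$$

because $\phi''(u)\,du=\coth(v/2)\,dv/(4\sinh^2(v/2))$. Minimizing over $t$ proves (4.1).

For $\ell>0$, put $L=(\ell/\sqrt t)^r$. Rescaling gives

$$
\Phi_d(t)=\frac L{\pi^r}\int_{|y|\le R/\ell}\int_{\mathbb R_+^r}\phi\big(t\ell^2|y|^2/4+|\eta|^2\big)\,d\eta\,dy. \tag{A.2}
$$

The same formula with $u|\phi'(u)|$ in place of $\phi(u)$ gives $t|\Phi_d'(t)|$. If $\ell=\min(R,t^{-1/2})$, both quantities are of order $L$. At the minimizer $t$ defining $H_d(k)$, we have $k=|\Phi_d'(t)|$, and so

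$$
kH_d'(k)=tk\asymp L\asymp H_d(k),\qquad 1/t=\max\{L^{1/r},L^{2/r}/R^2\}. \tag{A.3}
$$

This proves (4.2). It also shows that multiplying $k$ by $1\pm\delta$, with $\delta\le1/2$, changes $H_d(k)$ by at least $c\delta H_d(k)$. Finally, $\Phi_d\uparrow\Phi_\infty$, so $k_{n,d}\to k_n^{\rm set}$ as $d\to\infty$ with $n$ fixed.

### A.2 A basis localized in space and degree

For $\alpha=(j,m)\in\mathbb Z^r\times\mathbb N_0^r$, put

$$
Q_j=j+[-\tfrac12,\tfrac32]^r,\qquad \mu_\alpha=\frac{|j|^2}4+\pi^2\sum_{i=1}^r(m_i+\tfrac12)^2.
$$

**Lemma A.1.** *There is a real orthonormal basis $(e_\alpha)$ of $L^2(\gamma)$, with $e_0=1$, that has the following properties. Write $f_\alpha=\langle f,e_\alpha\rangle$, and define $\Lambda e_\alpha=\mu_\alpha e_\alpha$.*

1. *$\|e_\alpha\|_\infty+\|\nabla e_\alpha\|_\infty\le C\sqrt{\mu_\alpha}\,e^{(|j|+C)^2/4}$.*
2. *$N_1$ and $\Lambda$ have the same domain, and $\|(N_1-\Lambda)f\|\le C\|\Lambda^{1/2}f\|$.*
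3. *There is $c_0>0$ such that, if $\psi\ge0$ vanishes on $Q_0$ and $\psi_j=\inf_{Q_j}\psi$, then $c_0\sum_\alpha\psi_j^2f_\alpha^2\le\frac12\|\psi f\|^2+\|\psi\|^2\|f\|^2$.*
4. *For each $\epsilon>0$ there is $K_\epsilon>\mu_0$ such that $\sum_{\mu_\alpha>K_\epsilon}\mu_\alpha f_\alpha^2+\epsilon\sum_{\alpha\ne0}f_\alpha^2\le(1+2\epsilon)\mathcal E(f)$.*

*Proof.* By Coifman and Meyer (1991), there is a smooth function $\chi$ supported in $[-\frac12,\frac32]$ such that

$$
\sqrt2\,\chi(x-j)\sin\big(\pi(m+\tfrac12)(x-j)\big),\qquad j\in\mathbb Z,\ m\in\mathbb N_0,
$$

is an orthonormal basis of $L^2(\mathbb R)$. Take tensor products and divide by $\sqrt\gamma$. This gives an orthonormal basis $(\tilde e_\alpha)$ of $L^2(\gamma)$ that satisfies (1), with $\tilde e_\alpha$ supported in $Q_j$. Define $\tilde\Lambda\tilde e_\alpha=\mu_\alpha\tilde e_\alpha$.

Conjugation by $\sqrt\gamma$ turns $N_1$ into $-\Delta+|x|^2/4-r/2$. Hence $\sqrt\gamma\,(N_1-\mu_\alpha)\tilde e_\alpha$ is a sum of boundedly many terms. Each is the product of:

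- a coefficient $O(\sqrt{\mu_\alpha})$;
- a uniformly bounded function supported in $Q_j$ and independent of $m$;
- a sine or cosine of $\pi(m_i+\frac12)(x_i-j_i)$ in each coordinate.

For fixed $j$ and a fixed choice of sines and cosines, these trigonometric products are orthogonal on a cube of side $4$. The cubes $Q_j$ have bounded overlap. Therefore $\|(N_1-\tilde\Lambda)f\|\le C\|\tilde\Lambda^{1/2}f\|$ for finite linear combinations $f$. By the Kato–Rellich theorem, the domains agree and the inequality extends to them.

Let $J$ be the orthogonal reflection along $1-\tilde e_0$, which exchanges $1$ and $\tilde e_0$. Set $e_\alpha=J\tilde e_\alpha$. We have $Jf=f-c(f)(1-\tilde e_0)$ with $|c(f)|\le C\|f\|$, so (1) persists. Since $1-\tilde e_0$ lies in the domain of $\tilde\Lambda$, the operator $\Lambda-\tilde\Lambda$ is bounded. This proves (2).

Bessel's inequality gives $\sum_mf_{j,m}^2\le\int_{Q_j}(Jf)^2d\gamma$. Hence $\sum_\alpha\psi_j^2f_\alpha^2\le2^r\|\psi Jf\|^2$. Since $\psi\tilde e_0=0$, this proves (3).

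For (4), we may assume $f_0=0$. The Poincaré inequality gives $\|f\|^2\le\mathcal E(f)$, and then (2) gives $\|\Lambda^{1/2}f\|^2\le C\mathcal E(f)$. Let $g$ be the part of $f$ with $\mu_\alpha>K$. By (2),

$$
\mathcal E(g)\le(1+CK^{-1/2})\|\Lambda^{1/2}g\|^2
$$

and

$$
\|\Lambda^{1/2}g\|^2=\langle\Lambda f,g\rangle\le\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}+CK^{-1/2}\mathcal E(f)^{1/2}\|\Lambda^{1/2}g\|.
$$

Thus $\|\Lambda^{1/2}g\|^2\le(1+\epsilon)\mathcal E(f)$ for large $K$. Add $\epsilon$ times the Poincaré inequality, and extend to the form domain by density. ∎

### A.3 The visible features

Call a sequence of triples $(t,d,\ell)$ *admissible* if

$$
t\to0,\qquad \min(R,t^{-1/2})\le\ell\le t^{-1/2},\qquad \ell^2/\log(1/t)\to\infty.
$$

Eventually $t^{-r/2}\le L\le t^{-r}$. A quantity is *negligible* if it is $O(t^h)$ for every $h$. For fixed $\epsilon\in(0,1/4)$, we write $o_\epsilon(1)$ for a quantity whose absolute value is eventually bounded by a function of $(\epsilon,r)$ that tends to zero with $\epsilon$. Define

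$$
I=\{\alpha:\ |j|\le R-\epsilon\ell,\ \ \epsilon\le t\mu_\alpha\le1/\epsilon\},\qquad \psi(x)=(|x|-R-\epsilon\ell)_+,
$$

$$
Z_\alpha(X)=d^{-1/2}\sum_{i=1}^de_\alpha(x_i).
$$

Eventually $0\notin I$, so the variables $Z_\alpha$ with $\alpha\in I$ are centered and orthonormal.

**Lemma A.2.** *Along an admissible sequence, $|I|=O_\epsilon(L)$, and the quantities*

$$
d\|\psi\|^2,\qquad \frac{1+\log d}{\sqrt d}\max_{\alpha\in I}\big(\|e_\alpha\|_\infty+\|\nabla e_\alpha\|_\infty\big)
$$

*are negligible. Moreover, uniformly in $p\ge r+1$,*

$$
\sum_{I}\phi(t\mu_\alpha)=\Phi_d(t)+o_\epsilon(1)L,\qquad \sum_It\mu_\alpha|\phi'(t\mu_\alpha)|=t|\Phi_d'(t)|+o_\epsilon(1)L, \tag{A.4}
$$

$$
\sum_{\alpha\notin I}-\log\Big(1-(1+t\mu_\alpha/p+c_0\psi_j^2)^{-p}\Big)=o_\epsilon(1)L. \tag{A.5}
$$

*Proof.* The set $I$ involves $O_\epsilon(\ell^r)$ values of $j$ and $O_\epsilon(t^{-r/2})$ values of $m$. The bound $\gamma(|x|>\sqrt r+y)\le e^{-y^2/2}$ gives $d\|\psi\|^2\le2e^{-(\epsilon\ell-\sqrt r)^2/2}$. If $\alpha\in I$, then $R\ge\epsilon\ell$ and

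$$
e^{(|j|+C)^2/4}\le\sqrt d\,e^{-R(\epsilon\ell-C)/4}.
$$

These estimates and Lemma A.1(1) prove the first assertions.

Now put $y=j/\ell$ and $\eta_i=\pi\sqrt t(m_i+\frac12)$. These points form a grid with vanishing mesh and cell volume $\pi^r/L$. There are two cases. Either $\ell=t^{-1/2}$, and then $t\mu_\alpha=|y|^2/4+|\eta|^2$. Or $R\le\ell$, and then eventually $\psi_j\ge(|y|-2)_+$.

Recall that $(1+x/p)^p$ increases with $p$. In both cases, the summands in (A.4) and (A.5), and the corresponding integrands in (A.2), are therefore bounded by

$$
-C\log\Big(1-\big(1+c|\eta|^2+c(|y|-2)_+^2\big)^{-r-1}\Big).
$$

This function is integrable, and it is nonincreasing in $|y|$ and $|\eta|$. So the regions

$$
|\eta|^2\le\epsilon,\qquad |y|^2+|\eta|^2\ge1/\epsilon,\qquad \big||y|-R/\ell\big|\le2\epsilon
$$

contribute $o_\epsilon(1)L$ to all the sums and integrals.

Among the remaining points, those with $|y|<R/\ell$ belong to $I$. There the sums in (A.4) are Riemann sums of uniformly Lipschitz functions over a bounded region cut out by spheres and cylinders, so they approximate the integrals up to $o(L)$. The other $O_\epsilon(L)$ remaining points have $\psi_j\ge\epsilon\ell-C\to\infty$, and contribute $o(L)$ to (A.5). ∎

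## Appendix B. Proof of Theorem 4.1

We first construct a small approximation space for sets, and then estimate the projection onto it.

### B.1 Compressing the invariant polynomials

**Proposition B.1.** *For every $\eta>0$ there are $c,K>0$ with the following property. Suppose that $t\le1/2$, that $\min(R,t^{-1/2})\le\ell\le t^{-1/2}$, and that $\ell^2\ge K\log(1/t)$. Then for every $k$ there is a space $U$ of invariant functions such that*

$$
\log\dim U\le(1+\eta)tk+\Phi_d(t)+\eta L,
$$

*and, for all $q>2$ and all invariant $f$,*

$$
\operatorname{dist}(f,U)\le\|f-\Pi_kf\|+Ce^{-c(1-2/q)L}\|f\|_q.
$$

*Proof.* It suffices to prove this eventually along every admissible sequence, with $c$ depending only on $\eta$ and $r$. Indeed, counterexamples with $K\to\infty$ would form an admissible sequence.

Fix a small $\epsilon$, then a large integer $p=p(\epsilon)\ge r+1$. Put

$$
\delta=\epsilon/p,\qquad s=(1+\epsilon)(1+2\epsilon)t/p.
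$$

Traces of operators on $L^2(\lambda_d)$ are taken over the invariant subspace, which is the $d$-th symmetric tensor power of $L^2(\gamma)$.

**Step 1: a bound for one element.** Let $w=(1+\psi^2)^{-1/2}$, so that $|\nabla\log w|\le\psi$. For $f=wh$, we have

$$
\|h\|^2=\|f\|^2+\|\psi f\|^2,\qquad \mathcal E(f)\le(1+\epsilon)\mathcal E(h)+(1+1/\epsilon)\|\psi f\|^2.
$$

Lemma A.1(3)–(4) and the negligibility of $d\|\psi\|^2$ then give, eventually,

$$
\begin{aligned}
\|h\|^2+s\mathcal E(h)&\ge\|f\|^2+(1+2\epsilon)\frac tp\,\mathcal E(f)+\frac12\|\psi f\|^2\\
&\ge\Big(1-\frac1{2d}\Big)f_0^2+\sum_{\alpha\ne0}\rho_\alpha^{-1}f_\alpha^2.
\end{aligned}
$$

Here $\rho_\alpha^{-1}=1+t\mu_\alpha/p+c_0\psi_j^2$ if $\mu_\alpha>K_\epsilon$, and $\rho_\alpha^{-1}=1+t^2$ otherwise. In particular, $\rho_\alpha\le1-t^3$.

Define $Pe_0=e_0$ and $Pe_\alpha=\rho_\alpha e_\alpha$ for $\alpha\neq 0$. Inverting the form inequality gives

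$$
we^{-sN_1}w\le w(1+sN_1)^{-1}w\le\Big(1-\frac1{2d}\Big)^{-1}P,
$$

and hence

$$
(we^{-sN_1}w)^{\otimes d}\le2P^{\otimes d}. \tag{B.1}
$$

**Step 2: typical sets.** For $\alpha\in I$, let $u_\alpha=-p\log\rho_\alpha=p\log(1+t\mu_\alpha/p)$ and $v_\alpha=v(u_\alpha)$. Define

$$
\theta_\alpha=\frac{\cosh(v_\alpha/p)-\cosh(u_\alpha/p)}{2\sinh(u_\alpha/p)},\qquad V=\sum_I\theta_\alpha Z_\alpha^2.
$$

Uniformly on $I$,

$$
u_\alpha=t\mu_\alpha+O_\epsilon(1/p),\qquad p\theta_\alpha=\frac{v_\alpha^2-u_\alpha^2}{4u_\alpha}+O_\epsilon(1/p). \tag{B.2}
$$

We may therefore assume $0<\theta_\alpha\le1/4$. Set

$$
V_0=\delta L-\frac12\sum_I\log(1-2\theta_\alpha),\qquad \mathcal A=\Big\{V\le V_0,\ \prod_{i=1}^dw(x_i)^2\ge e^{-\delta L}\Big\}.
$$

We claim that

$$
\lambda_d(\mathcal A^c)\le6e^{-\delta L}. \tag{B.3}
$$

By Markov's inequality, the second condition fails with probability at most $(1+\|\psi\|^2)^de^{-\delta L}\le2e^{-\delta L}$.

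For the first condition, let $g$ be a standard Gaussian vector in $\mathbb R^I$, and put

$$
y=(\sqrt{2\theta_\alpha}Z_\alpha)_{\alpha\in I},\qquad \xi=d^{-1/2}\sum_I\sqrt{2\theta_\alpha}\,g_\alpha e_\alpha.
$$

Then $|y|^2=2V$ and $\langle g,y\rangle=\sum_i\xi(x_i)$. When $|g|\le L$, we have $\|\xi\|\le L/\sqrt d$, and $\|\xi\|_\infty$ is negligible. Since $\xi$ is centered, Taylor expansion gives

$$
\mathbb E_Xe^{\langle g,y\rangle}=\Big(\int e^\xi d\gamma\Big)^d\le2\exp\Big(\sum_I\theta_\alpha g_\alpha^2\Big).
$$

The function

$$
y\mapsto\mathbb E_g\big[e^{\langle g,y\rangle}\mathbf 1_{|g|\le L}\big]=e^{|y|^2/2}\,\mathbb P(|g+y|\le L)
$$

is radial and convex, hence increasing in $|y|$. It is at least $e^{V_0}/2$ at $|y|^2=2V_0$, because $V_0$ and $|I|$ are $O_\epsilon(L)$. Markov's inequality now gives

$$
\lambda_d(V>V_0)\le4e^{-V_0}\prod_I(1-2\theta_\alpha)^{-1/2}=4e^{-\delta L}.
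$$

This proves (B.3).

**Step 3: a trace bound.** Let $\mathcal Z=\prod_{\alpha\ne0}(1-\rho_\alpha^p)^{-1}$. The indices with $\mu_\alpha\le K_\epsilon$ contribute $O_\epsilon(\log(1/t))=o(L)$ to $\log\mathcal Z$. By Lemma A.2, therefore, $\log\mathcal Z=O_\epsilon(L)$. We show that

$$
\operatorname{tr}\big[(P^{\otimes d}e^{-V})^p\big]\le C\mathcal Z\prod_I\frac{\sinh(u_\alpha/2)}{\sinh(v_\alpha/2)}. \tag{B.4}
$$

This is immediate if $I$ is empty. Otherwise $d^{-1/2}$ is negligible, since $\|e_\alpha\|_\infty\ge1$.

We have $e^{-V}=\mathbb E_g(e^{\mathrm i\xi})^{\otimes d}$. Take independent copies $\xi_1,\dots,\xi_p$ of $\xi$, with coefficients $\mathbf g=(g_{l\alpha})$. The trace in (B.4) equals

$$
\mathbb E\operatorname{tr}W^{\otimes d},\qquad W=Pe^{\mathrm i\xi_p}\cdots Pe^{\mathrm i\xi_1}.
$$

Hölder's inequality for Schatten norms gives $|\operatorname{tr}W^{\otimes d}|\le\mathcal Z$. The event $|\mathbf g|>L$ has probability at most $e^{-L^2/4}$, whereas the product in (B.4) is $e^{-O_\epsilon(L)}$. So we may restrict to $|\mathbf g|\le L$. Below, $\mathfrak n$ denotes a uniformly negligible number, or a function of uniformly negligible $L^2$ norm.

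*The top eigenvalue.* The norm $\|W-P^p\|$ is negligible. The self-adjoint operator $P^p$ has the simple eigenvalue $1$, separated from the rest of its spectrum by at least $t^3$. Hence $W$ has a simple eigenvalue $z_0=1+\mathfrak n$ of largest modulus, and $|z_0|\le1$.

Let $y_0$ be a corresponding unit eigenvector. Write

$$
y_l=Pe^{\mathrm i\xi_l}y_{l-1},\qquad y_l=c_l+y_l',
$$

with $c_l$ constant and $y_l'$ centered. Then

$$
\|y_l'\|\le(1-t^3)\|y_{l-1}'\|+L/\sqrt d,\qquad y_p'=z_0y_0'.
$$

It follows that $\|y_l'\|=O_p(t^{-3}L/\sqrt d)$ for $0\le l\le p$. These norms are negligible, so we may rescale $y_0$ to have constant part $1$. Taylor expansion then gives $c_l=1+\mathfrak n$ and

$$
c_l=c_{l-1}-\tfrac12\|\xi_l\|^2+\mathrm i\int\xi_ly_{l-1}'\,d\gamma+\mathfrak n/d,
$$

$$
y_l'=P(y_{l-1}'+\mathrm i\xi_l)+\mathfrak n/\sqrt d,\qquad y_p'=y_0'+\mathfrak n/\sqrt d.
$$

On centered functions, $\|(1-P^p)^{-1}\|\le t^{-3}$. Solving the last recursion, with indices taken modulo $p$, therefore gives

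$$
y_l'=\mathrm i\sum_{h\ge1}P^h\xi_{l+1-h}+\mathfrak n/\sqrt d.
$$

Since $z_0=c_p$, we obtain

$$
z_0=1-\frac{\mathcal Q+\mathfrak n}d,\qquad \mathcal Q=\sum_{\alpha\in I}\theta_\alpha\sum_{l=1}^p\sum_{h\in\mathbb Z}\rho_\alpha^{|h|}g_{l\alpha}g_{l-h,\alpha}.
$$

In particular, $|z_0|^d\le2e^{-\mathcal Q}$.

*The other eigenvalues.* List them as $z_1,z_2,\dots$ in decreasing modulus, and list the $\rho_\alpha$ in decreasing order as $\rho_{(1)},\rho_{(2)},\dots$. The Weyl and Horn product inequalities (Simon, 2005, Chapter 1) give $\prod_{j=0}^m|z_j|\le\prod_{j=1}^m\rho_{(j)}^p$. Consequently,

$$
\prod_{j=1}^m|z_j/z_0|\le\prod_{j=1}^m\big(\rho_{(j)}^p/|z_0|^2\big)\qquad(m\ge1).
$$

By Lidskii's theorem, $\operatorname{tr}W^{\otimes d}$ is the complete homogeneous symmetric function of degree $d$ in the $z_j$. The function $x\mapsto-\log(1-e^x)$ is convex and increasing for $x<0$. Weak majorization therefore gives

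$$
|\operatorname{tr}W^{\otimes d}|\le|z_0|^d\prod_{j\ge1}\big(1-|z_j/z_0|\big)^{-1}\le|z_0|^d\prod_{\alpha\ne0}\big(1-\rho_\alpha^p/|z_0|^2\big)^{-1}\le4\mathcal Ze^{-\mathcal Q}.
$$

The last step holds because $(1-|z_0|)\,t^{-3}\sum_\alpha\rho_\alpha^p$ is negligible.

*The Gaussian integral.* For each $\alpha$, the matrix of $\mathcal Q$ is circulant, with eigenvalues

$$
\frac{\theta_\alpha\sinh(u_\alpha/p)}{\cosh(u_\alpha/p)-\cos(2\pi l/p)},\qquad l=1,\dots,p.
$$

Use the definition of $\theta_\alpha$ and the identity $\prod_{l=1}^p2(\cosh x-\cos(2\pi l/p))=4\sinh^2(px/2)$. They give

$$
\mathbb Ee^{-\mathcal Q}=\prod_{\alpha\in I}\prod_{l=1}^p\left(\frac{\cosh(u_\alpha/p)-\cos(2\pi l/p)}{\cosh(v_\alpha/p)-\cos(2\pi l/p)}\right)^{1/2}=\prod_I\frac{\sinh(u_\alpha/2)}{\sinh(v_\alpha/2)}.
$$

This proves (B.4).

**Step 4: the space $U$.** Let $U$ be spanned by the eigenvectors of $\mathbf 1_{\mathcal A}\Pi_k\mathbf 1_{\mathcal A}$ with eigenvalue at least $e^{-\delta L}$. For $h=\mathbf 1_{\mathcal A}f$,

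$$
\|h-\Pi_kh\|^2=\langle h,(1-\mathbf 1_{\mathcal A}\Pi_k\mathbf 1_{\mathcal A})h\rangle\ge(1-e^{-\delta L})\operatorname{dist}(h,U)^2.
$$

Also $\|f-h\|\le\|f\|_q\,\lambda_d(\mathcal A^c)^{1/2-1/q}$. Together with (B.3), this proves the approximation bound with $c=\delta/2$.

For positive operators $S$ and $T$, the quantity $\operatorname{tr}[(S^{1/2}TS^{1/2})^p]$ is symmetric in $S,T$ and increasing in each. We have

$$
\Pi_k\le e^{sk}e^{-sN},\qquad \mathbf 1_{\mathcal A}\le e^{V_0+\delta L}e^{-V}\prod_iw(x_i)^2.
$$

Using (B.1), we obtain

$$
\dim U\le e^{p\delta L}\operatorname{tr}\big[(\mathbf 1_{\mathcal A}\Pi_k\mathbf 1_{\mathcal A})^p\big]\le2^pe^{p(sk+V_0+2\delta L)}\operatorname{tr}\big[(P^{\otimes d}e^{-V})^p\big].
$$

Now (B.4) and (A.5) give

$$
\log\dim U\le psk+\sum_I\Big[-\frac p2\log(1-2\theta_\alpha)+\frac{u_\alpha-v_\alpha}2-\log(1-e^{-v_\alpha})\Big]+o_\epsilon(1)L.
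$$

By (B.2), each bracket equals $\phi(t\mu_\alpha)+O_\epsilon(1/p)$. Choose $p$ so that these errors sum to at most $\epsilon L$. Then (A.4) gives the dimension bound, provided $\epsilon$ is small enough in terms of $\eta$. ∎

### B.2 Finite-dimensional estimation and transfer

Let $U$ be a nonzero finite-dimensional space of invariant functions, with orthogonal projection $P_U$ and reproducing kernel $K_U$. Put $\vartheta=(\dim U/n)^{1/2}$ and $E=\{x:K_U(x,x)\le n\vartheta\}$. By Markov's inequality, $\lambda_d(E^c)\le\vartheta$. Define

$$
\hat f=\frac1n\sum_{i=1}^nY_i\,\mathbf 1_E(X_i)\,K_U(\cdot,X_i).
$$

In both models, $\mathbb E\hat f=P_U(\mathbf 1_Ef)$, and the integrated variance is at most $\vartheta\,\mathbb EY_1^2$. Orthogonality and Hölder's inequality give

$$
\mathbb E\|\hat f-f\|^2\le\operatorname{dist}(f,U)^2+M^2\vartheta^{1-2/q}+(M^2+\sigma^2)\vartheta. \tag{B.5}
$$

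By isometry, this also bounds the expected supremum over $D\ge d$.

If $q=\infty$, we may instead take $E=\mathcal X_d$ and $U=\mathcal V_{d,k}$. The risk is then at most $B(k)+(M^2+\sigma^2)\dim\mathcal V_{d,k}/n$. This is the oracle bound from which Tahmasebi and Weber derive all their rates.

### B.3 Set and graph rates

By (B.5), it suffices to achieve $\dim U\le n^{1-c}$, with $L\asymp\log n$ whenever Proposition B.1 is used.

**Sets, uniformly in $d$.** Take $k=(1-\varepsilon)k_n^{\rm set}$, $t=(rA_r/k)^{1/(r+1)}$ and $\ell=t^{-1/2}$. Then $tk\asymp L\asymp\log n$, and

$$
tk+\Phi_d(t)\le H_\infty(k)=(1-\varepsilon)^\beta\log n.
$$

Apply Proposition B.1 with $\eta$ small.

**Choice (b).** Let $t$ be the minimizer defining $H_d(k)$, and let $\ell=\min(R,t^{-1/2})$. By (A.3),

$$
H_d(k)\le(1-c\varepsilon)\log n,\qquad tk\asymp L\asymp\log n,\qquad \log(1/t)\asymp\log\log n.
$$

The proposition applies with $\eta$ small, once $n$ and $\log d/\log\log n$ are large enough.

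**Choice (a).** Take $\eta=1$, and let $K\ge1$ be the constant in the proposition. For a small $c_1>0$, put

$$
L=c_1\log n,\qquad \ell^2=2K\log(d\log n),\qquad t=\ell^2L^{-2/r},\qquad k=L/t.
$$

If $\ell^2\le L^{1/r}$, the proposition applies, and (A.2) gives $\log\dim U\le CL\le\frac12\log n$. Otherwise $k\le L^{1+1/r}\le k_n^{\rm set}/2$, and the uniform bound suffices.

**Graphs.** Every monomial of degree at most $k$ can be relabeled to use only the first $2k$ nodes. For integer $k\ge1$, therefore,

$$
\dim\mathcal V_{d,k}\le\binom{4rk^2+k}k\le(Ck)^k.
$$

Take $U=\mathcal V_{d,k}$ with $k=\lfloor(1-\varepsilon)k_n^{\rm graph}\rfloor$. Then $\dim U\le n^{1-\varepsilon/2}$ for large $n$. This completes the proof of Theorem 4.1. ∎

## Appendix C. Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1. In cases (i)–(iii), $B(k)=n^{-o(1)}$ at the relevant degree, by (4.2) in case (iii). The second term in (4.3) is thus of lower order, and we may let $\varepsilon\to0$. In case (iv), take $a_0=c(1-2/q)C_r^\star$. It remains to prove the lower bounds.

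### C.1 From random functions to bounded targets

**Lemma C.1.** *Let $d=d(n)$ and $k=k(n)\to\infty$. Let $F$ be a random invariant function with $\mathbb E\|F\|_4^4=O(1)$ and $\mathbb E\|F-\Pi_kF\|^2\to0$. Suppose that, in $L^2$ of some extension of the probability space $(\mathcal X_d,\lambda_d)$,*

$$
\mathbb E\Big\|F-\sum_i\sqrt{\pi_i}\,g_i\chi_i\Big\|^2\to0,\qquad \sum_i\pi_i\min(1,n\pi_i)\to0. \tag{C.1}
$$

*Here $(\chi_i)$ is a deterministic orthonormal system, the $g_i$ are independent standard Gaussians, and $(\pi_i)$ is a probability vector. If $B$ is polynomial or $\nu\le1$, then $\mathfrak R_{n,d}\ge B((1+o(1))k)$.*

*Proof.* Condition (C.1) implies $\sum_i\pi_i^2\to0$. Hence $\|F\|\to1$ in probability, and $\mathbb E(\int F\,d\lambda_d)^2\to0$. Clip $F$ at $\pm\log k$ and subtract the mean, and call the result $G$. The fourth-moment bound gives $\mathbb E\|G-F\|^2\to0$.

Fix $\delta\in(0,1/2)$. Put $f=1+m(N)G$, where

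$$
m(x)=\begin{cases}\sqrt{(1-\delta)B(k)}\,e^{-\delta x/k},&B\text{ polynomial},\\ k^{-1}\sqrt{B(x)},&B\text{ exponential}.\end{cases}
$$

Since $\nu\le1$, the function $m$ is completely monotone in both cases. By Bernstein's theorem, $m(N)/m(0)$ is an average of the Markov operators $e^{-sN}$. Therefore

$$
\|f-1\|_\infty\le2m(0)\log k\to0.
$$

For large $n$, every realization of $f$ is thus a density bounded by $M$. With probability tending to one,

$$
\|G\|^2\le\frac1{1-\delta},\qquad \|G-\Pi_kG\|^2\le\inf_{x\ge1}x^{-\tau}e^{2\delta x},
$$

where the second condition is needed only for polynomial $B$. On this event $f\in\mathcal F_d(B)$. For polynomial $B$, the first condition gives the source bound at degrees below $k$, and the second gives it at the other degrees. For exponential $B$, the first condition suffices.

Generate the data from $f$, and let $I_i$ be their mutual information with $g_i$. The $g_i$ are independent. In both models, the law of the data given $f$ has Kullback–Leibler divergence $O(n)$ from its law under the target $1$. Hence $\sum_iI_i\le Cn$.

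The Gaussian rate–distortion bound says that every estimator of $g_i$ has mean squared error at least $e^{-2I_i}\ge1-2I_i$. So, for any fixed $\eta>0$, every estimator of the series in (C.1) has risk at least

$$
\sum_{\pi_i\le\eta/n}\pi_i(1-2I_i)\ge1-o(1)-2C\eta.
$$

Consequently, every estimator of $F$ has risk at least $1-o(1)$.

Given an estimator $\hat f$, let $\hat F$ be the projection of $m(N)^{-1}\Pi_k(\hat f-1)$ onto the $L^2$ ball of radius $2$. On the event above,

$$
\|\hat F-\Pi_kG\|\le\|\hat f-f\|/m(k).
$$

The complementary event contributes $o(1)$ to $\mathbb E\|\hat F-F\|^2$, by the fourth-moment bound. Since $\mathbb E\|\Pi_kG-F\|^2\to0$, we conclude that $\mathfrak R_{n,d}\ge(1-o(1))m(k)^2$. For polynomial $B$, let $\delta\to0$. For exponential $B$, absorb the factor $k^{-2}$ into $B((1+o(1))k)$. ∎

### C.2 Sets

Assume $\log d/\log\log n\to\infty$. Fix a small $\delta>0$, and let $k'=(1+\delta)k_{n,d}$. Let $t$ be the minimizer defining $H_d(k')$, and put $\ell=\min(R,t^{-1/2})$. By (A.3), this sequence is admissible, and $tk'\asymp L\asymp\log n$.

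For $\alpha\in I$, put $\kappa_\alpha=|\phi'(t\mu_\alpha)|$. For a sufficiently small fixed $\epsilon$, (A.3) and (A.4) give

$$
\sum_I\kappa_\alpha\mu_\alpha\le(1+\delta)k',\qquad \sum_I\big(\phi(t\mu_\alpha)+t\mu_\alpha\kappa_\alpha\big)\ge(1+c\delta)\log n. \tag{C.2}
$$

Let $\mathsf F$ be the centered Gaussian field on $\mathbb R^I$ with covariance

$$
\exp\Big(-\frac12\sum_I\kappa_\alpha(z_\alpha-z_\alpha')^2\Big).
$$

Set $F(X)=\mathsf F(Z(X))$, where $Z=(Z_\alpha)_{\alpha\in I}$. Then $\mathbb E\|F\|_4^4=3$. We verify the other hypotheses of Lemma C.1 with $k=(1+2\delta)k'$.

**Degree.** Let the variables $\omega_\alpha\sim\mathcal N(0,\kappa_\alpha)$ be independent. Put $h=\sum_I\omega_\alpha e_\alpha$ and $w=e^{\mathrm ih/\sqrt d}$. The Fourier representation of the covariance gives

$$
\mathbb E\|F-\Pi_kF\|^2=\mathbb E_\omega\|(1-\Pi_k)w^{\otimes d}\|^2.
$$

Given $\omega$, the spectral distribution of $N$ in the unit vector $w^{\otimes d}$ is a $d$-fold convolution. Its mean is $d\,\mathcal E(w)=\mathcal E(h)$. Its variance is at most

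$$
d\|N_1w\|^2=\|N_1h\|^2+d^{-1}\int|\nabla h|^4d\gamma.
$$

By Lemmas A.1(2) and A.2, the expectation of this bound is $O_\epsilon(L/t^2)=o(k^2)$. Lemma A.1(2) also gives

$$
\mathcal E(h)=(1+O_\epsilon(\sqrt t))\sum_I\mu_\alpha\omega_\alpha^2.
$$

The last sum has variance $O_\epsilon(L/t^2)$, and its mean is at most $(1+\delta)k'$ by (C.2). Chebyshev's inequality yields $\mathbb E\|F-\Pi_kF\|^2\to0$.

**Spectrum.** We use Theorem 1.1 of Zhai (2018). It concerns $d$ independent, identically distributed, centered vectors in $\mathbb R^m$ of norm at most $b_0$. It states that their sum divided by $\sqrt d$ is within $\mathcal W_2$ distance $5\sqrt m\,b_0(1+\log d)/\sqrt d$ of the Gaussian with the same covariance.

By Lemma A.2, we can therefore couple $X$ with a standard Gaussian vector $Z'$ so that $\mathbb E|Z(X)-Z'|^2\to0$. On this extension,

$$
\mathbb E\|\mathsf F(Z)-\mathsf F(Z')\|^2\le\max_I\kappa_\alpha\;\mathbb E|Z-Z'|^2\to0.
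$$

On $L^2(\mathcal N(0,1))$, the kernel $e^{-\kappa(z-z')^2/2}$ with $\kappa=1/(4\sinh^2(v/2))$ has eigenvalues $(1-e^{-v})e^{-vi}$ for $i=0,1,\dots$ (Rasmussen and Williams, 2006, Section 4.3.1). The Karhunen–Loève weights $(\pi_i)$ of $\mathsf F(Z')$ are thus a product of geometric distributions, with parameters $v(t\mu_\alpha)$.

Draw an index $i$ from $\pi$. Then $-\log\pi_i$ is a sum of $|I|$ independent variables, and its variance is $O_\epsilon(\log n)$. By (A.1) and (C.2), its mean is at least $(1+c\delta)\log n$. Hence $n\pi_i\to0$ in probability, which proves (C.1).

Apply Lemma C.1 and let $\delta\to0$. We obtain

$$
\mathfrak R_{n,d}\ge B\big((1+o(1))k_{n,d}\big)
$$

for polynomial $B$ and for every $\nu\le1$. This proves (iii). Choosing $d=d(n)$ so large that $k_{n,d}\sim k_n^{\rm set}$ proves the lower bounds in (i) and (iv).

### C.3 Graphs

Fix $\delta>0$. Let $k=\lceil(1+\delta)k_n^{\rm graph}\rceil$ and $v=\lfloor k/\log k\rfloor$. Let $\mathcal G$ be the set of isomorphism classes of connected simple graphs with $v$ vertices and $k$ edges. Adding edges to a fixed spanning path shows that

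$$
|\mathcal G|\ge\frac1{v!}\binom{\binom{v-1}2}{k-v+1}=\exp\big((1-o(1))k\log k\big).
$$

Thus $|\mathcal G|/n\to\infty$.

The edge weights $(X_{1,i,j}+X_{1,j,i})/\sqrt2$, for $i<j$, are independent standard Gaussians. For $\Gamma\in\mathcal G$ and $d\ge v$, sum the product of the edge weights over all copies of $\Gamma$ on the $d$ nodes. Normalize this sum in $L^2$, and call it $Z_\Gamma$. These functions are invariant, orthonormal, and of degree $k$.

For fixed $\Gamma$, we have $\mathbb EZ_\Gamma^4\to3$ as $d\to\infty$. To see this, note that four copies contribute only if every edge is covered an even number of times. They then cover at most $2v$ vertices. Configurations with fewer vertices contribute $O(1/d)$. If there are exactly $2v$, each vertex lies in exactly two copies, and connectedness forces the copies to coincide in pairs.

Choose $d=d(n)$ so large that all these fourth moments are at most $4$. Set

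$$
F=|\mathcal G|^{-1/2}\sum_{\Gamma\in\mathcal G}g_\Gamma Z_\Gamma.
$$

Then $F=\Pi_kF$ and $\mathbb E\|F\|_4^4\le12$, and (C.1) holds with uniform weights. Lemma C.1, followed by $\delta\to0$, proves the lower bound in (ii). This completes the proof of Theorem 4.2. ∎
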